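\documentclass{ifacconf}
\usepackage{natbib,amsmath,amssymb,algorithmic,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Em}{\mathcal{E}_m}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Preference-based optimization with three comparisons per noisy outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When each preference compares two independent noisy evaluations, optimization can stall at an error floor. We show that this floor is governed by the number $m$ of comparisons in which one realized outcome may take part. The goal is an $\eps$-stationary point of a fixed quantile of the cost, which covers the expected cost when the noise has median zero. We assume that the quantile is smooth and bounded below, and that the cost has a continuous law with a margin around that quantile. The law is otherwise unknown and may change with the decision. For fixed dimension, fixed and sufficiently large problem constants, and all $m\ge3$, the minimax number of comparisons is
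$(1/\eps)^{\Theta(1+\log\log\log(1/\eps)/\log m)}$.
Thus three uses per outcome remove the floor at almost polynomial cost, while no constant number of uses gives polynomial cost. One use leaves a floor, and two uses require more than quasi-polynomial cost. If the costs have bounded densities and variances, the same tight formula gives the price of emulating an arbitrary algorithm that reuses outcomes freely.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A person who tries two controllers or two recipes can usually tell which trial went better, even when neither trial can be scored. The judgment concerns two realized outcomes, and these depend on chance as well as on the decisions. An outcome can also be consulted only a few times, since a tasting sample is used up and the memory of a test drive fades. This raises the question of how often an outcome must be reused before comparisons suffice for accurate optimization.

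Optimization from exact comparisons is well developed \citep{bergou,tang}. For noisy comparisons, most analyses tie the probability of a preference to the gap in the objective. They do so through a margin condition \citep{jamieson,bakkali} or a link function \citep{yue,kumagai,wangxu,chayti}. For instance, \cite{chen} find stationary points with $\Oh(d^2\eps^{-6})$ comparisons under an unknown smooth link, when both decisions are evaluated on the same sample.

\cite{source} make no such assumption. Their oracle compares two independent stochastic evaluations, whose laws may depend on the decisions. After $T$ iterations, their bound on the gradient norm is $\tilde{\Oh}(T^{-1/2}+\sigma+\sigma_f)$, where $\sigma$ and $\sigma_f$ are the noise levels of the gradients and the values. This bound does not tend to zero. The underlying difficulty is that the decision which wins more often need not have the smaller mean or the smaller median.

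If outcomes can be reused freely, then they can be sorted, and quantiles become accessible. Quantiles are essentially the only monotone criteria that commute with increasing changes of the cost scale \citep{chambers}. They have been optimized from ordinal rewards \citep{szorenyi,gilbert} and from numerical evaluations \citep{hu}. The closest work on limited reuse is that of \cite{afshani}, who call the largest number of comparisons involving one element the \emph{fragile complexity}. They show that deterministic exact selection among $n$ elements has fragile complexity $\Theta(\log n)$. Applied to sample quantiles, their algorithm, like the sorting network of \cite{aks}, gives polynomial cost with $\Oh(\log(1/\eps))$ uses per outcome. These results leave open what can be done with fewer uses when new outcomes can be drawn at will.

In this paper, we answer that question for smooth quantile objectives with continuous laws and a margin condition. For every reuse limit $m\ge3$, we determine the exponent of the query complexity up to a constant factor. Three uses give the complexity $(1/\eps)^{\Theta(\log\log\log(1/\eps))}$. The complexity is polynomial exactly when $m\ge(\log\log(1/\eps))^{\Omega(1)}$, which is exponentially less reuse than selection requires. The algorithm manufactures an outcome of nearly prescribed rank by rejection sampling on trees of degree $m$. The lower bound applies to all adaptive algorithms. It holds on instances that satisfy the assumptions of \cite{source} and whose quantile equals the expected cost. The same instances show that rankings of many fresh outcomes are far weaker than three pairwise comparisons per outcome.

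Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:main} gives the algorithm, its analysis and the lower bounds. Section~\ref{sec:emulation} extends the result to the emulation of arbitrary algorithms, and Section~\ref{sec:conclusion} concludes.

\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean or spectral norm, $|I|$ for the length of an interval, and $s_+=\max\{s,0\}$. Logarithms are natural unless a base is shown. The positive constants $c,C$ may change between occurrences, and $\tilde\Oh$ omits logarithmic factors. For $s\ge16$, let
\[
\Em(s)=1+\frac{\log\log\log s}{\log m}.
\]

\section{Problem statement}\label{sec:problem}

Let $f(x,\xi)$ be the cost of a decision $x\in\mathbb{R}^d$ under the noise $\xi$. An \emph{outcome} at $x$ is the value $f(x,\xi)$ for a fresh independent draw of $\xi$. The learner never sees this value. In one query, it selects two distinct outcomes $Y,Y'$ and observes $\operatorname{sgn}(Y-Y')$. Each of the two is either an earlier outcome or a new one, drawn at a decision of its choice. An algorithm has \emph{reuse} $m$ if every outcome takes part in at most $m$ queries. The oracle of \cite{source} is the case $m=1$, and $m=\infty$ means unrestricted reuse.

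Let $\Phi_x$ be the distribution function of $f(x,\xi)$, and let $Q_u(x)=\inf\{s:\Phi_x(s)\ge u\}$. For a fixed $\tau\in(0,1)$, consider
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb{R}^d} Q(x),\qquad Q:=Q_\tau .
\end{equation}
If the noise $f(x,\xi)-\E f(x,\xi)$ has median zero, then \eqref{eq:problem} with $\tau=1/2$ is the minimization of the expected cost. The mean cannot be optimized without some such condition. Indeed, comparisons with a sure cost $0$ cannot distinguish a fair lottery on $\{-1,2\}$ from one on $\{-2,1\}$.

\begin{assumption}\label{as:smooth}
Every $\Phi_x$ is continuous. The gradient of $Q$ is $L$-Lipschitz, and $Q(x_0)-\inf Q\le\Delta$ at the initial point $x_0$.
\end{assumption}

\begin{assumption}\label{as:margin}
There is $\kappa>1/\min\{\tau,1-\tau\}$ such that $|Q_u(x)-Q(x)|\le\kappa|u-\tau|$ for all $x$ and all $|u-\tau|\le1/\kappa$.
\end{assumption}

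The margin condition in Assumption~\ref{as:margin} holds if the cost has a density that is uniformly bounded below near its quantile. By continuity, the \emph{rank} $U=\Phi_x(Y)$ of an outcome $Y$ at $x$ is uniform on $[0,1]$, and $Y=Q_U(x)$ almost surely.

Let $N_m(\eps)$ be the least $N$ for which some randomized algorithm with reuse $m$ and at most $N$ queries has the following property. For every $f$ satisfying both assumptions, it returns $\hat x$ with $\|\nabla Q(\hat x)\|\le\eps$ with probability at least $3/4$. Our aim is to determine $N_m(\eps)$.

\section{Main results}\label{sec:main}

This section proves the following theorem. We treat the upper bounds first.

\begin{theorem}\label{thm:main}
Fix $\tau$ and $d$, and fix $L,\Delta,\kappa$ larger than a constant depending on $\tau$. There are $c,C,\eps_0>0$ such that, for all $\eps\le\eps_0$ and all integers $m\ge3$,
\[
(1/\eps)^{c\,\Em(1/\eps)}\le N_m(\eps)\le(1/\eps)^{C\,\Em(1/\eps)} .
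\]
Moreover, $N_1(\eps)=\infty$ and
\[
\exp\exp\big(c\sqrt{\log(1/\eps)}\big)\le N_2(\eps)\le\exp(\eps^{-5}).
\]
The lower bounds hold on instances with $Q(x)=\E f(x,\xi)$ in which $\nabla f(x,\xi)$, $\nabla^2f(x,\xi)$, and the variance and density of $f(x,\xi)$ are bounded by constants depending only on $\tau$.
\end{theorem}

\subsection{Algorithm}\label{sec:algorithm}

Given decisions $x,y$ and ranks $u,v\in(\eta,1-\eta)$, call a sign $s\in\{-1,1\}$ \emph{$\eta$-correct} for $(x,u),(y,v)$ if
\[
s\,\big(Q_{u'}(x)-Q_{v'}(y)\big)\ge0
\]
for some $u',v'$ within $\eta$ of $u,v$. A \emph{rank test} with accuracy $\eta$ uses only new outcomes and returns an $\eta$-correct sign with probability at least $1-\eta$. Algorithm~\ref{alg} inserts such a test into a standard random-direction step \citep{bergou,source}.

\begin{algorithm}
\caption{Descent with rank tests}\label{alg}
\begin{algorithmic}
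\REQUIRE Point $x_0$, horizon $T$, step length $\delta$, accuracy $\eta$.
\FOR{$t=0,\dots,T-1$}
\STATE Draw $z_t$ uniformly from the unit sphere
\STATE Run a rank test on $(x_t+\delta z_t,\tau)$, $(x_t-\delta z_t,\tau)$ to get $s_t$
\STATE Set $x_{t+1}=x_t-\delta s_tz_t$
\ENDFOR
\STATE Return $\hat x$, chosen uniformly from $x_0,\dots,x_{T-1}$
\end{algorithmic}
\end{algorithm}

The main task is to build a rank test with reuse $m\ge3$. We describe the construction for independent uniform variables on $[0,1]$, which we call \emph{samples}. Lemma~\ref{lem:test} transfers it to outcomes.

\textit{Patterns and pivots.} A \emph{pattern} is a finite tree in which each edge prescribes the order of its endpoints. A \emph{copy} of it is a family of samples that have been compared exactly along the edges and are conditioned on the prescribed orders. Building large partial orders from copies of small ones is an idea of \cite{spp}.

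We build copies by rejection. Take independent copies of smaller patterns, make $j$ new comparisons, and start again unless all $j$ give the prescribed result. The \emph{cost} is the expected number of comparisons. If one attempt succeeds with probability $\pi$, then
\begin{equation}\label{eq:cost}
\text{cost}=(j+\text{total cost of the smaller copies})/\pi .
\end{equation}
In particular, a \emph{chain}, or increasing path, of $n$ fresh samples costs at most $n\cdot n!$.

A \emph{$(u,w)$-pivot} is a pattern with a marked vertex of degree at most two whose value $P$ satisfies
\begin{equation}\label{eq:pivot}
\Prob\big(|P-u|>(1+s)w\big)\le e^{-s},\qquad s\ge0 .
\end{equation}
We also use the word pivot for this vertex. It can take part in one more comparison.

\textit{Parameters.} Let $\bar w\le1/16$ be the final precision, and set
\[
R=\Big\lceil\frac{\log(1+\log_2\log_2(1/\bar w))}{\log(m-1)}\Big\rceil,\qquad n=6R+2+n_* .
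\]
Here $n_*\ge10^4$ is an absolute constant, fixed in Lemma~\ref{lem:sharp}. Let $w_*=32^{-n}/4$. A pair $(u,w)$ is \emph{admissible} if $\min\{\bar w,w_*\}\le w\le w_*$ and $u$ is within $6nw$ of $[1/3,2/3]$. In that case $u\in[1/4,3/4]$.

For each admissible pair, we build a pivot from less precise pivots. The intermediate patterns contain a distinguished chain of $n$ vertices, called the \emph{core}. It consists of a lower \emph{guard} of $2R+1$ vertices, a \emph{payload} of $2R+n_*$ vertices, and an upper guard of $2R+1$ vertices. The positions in each guard are numbered $1,\dots,2R+1$ from the payload outward. The guards absorb the comparisons that confine the payload near $u$, and they are renewed like the digits of a counter.

\textit{Narrowing with radius $r$ and index $i\in\{1,\dots,R\}$.} Take three independent copies of the current pattern.
\begin{enumerate}
\item In the first copy, select the payload and positions $1,\dots,2i-1$ of both guards.
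\item In each other copy, select the first $2R+2-2i$ payload vertices.
\item With one comparison each, require that these two chains lie below and above the chain selected in the first copy.
\item Require that the lowest selected vertex lies above a $(u-3r,r/n)$-pivot, and that the highest lies below a $(u+3r,r/n)$-pivot.
\end{enumerate}
The $n$ selected vertices form the new core. All other vertices remain in the pattern but are never compared again.

\textit{Sharpening.} Let $P$ be a $(u-20w,2w)$-pivot and $P'$ a $(u+20w,2w)$-pivot. Put
\[
\alpha=\E(u-P)_+/w,\qquad\beta=\E(P'-u)_+/w .
\]
These numbers depend only on the two patterns, and they lie in $[16,24]$ by \eqref{eq:pivot}. Let $k_1=\lceil200\alpha\rceil$ and $k_2=\lceil200\beta\rceil$, and select $k_1+k_2+1\le10^4$ consecutive payload vertices. Require that each of the first $k_1$ lies above its own copy of $P$, and that each of the last $k_2$ lies below its own copy of $P'$. Mark the remaining selected vertex.

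\textit{Recursion.} If $w>w_*/2$, take a chain of $M+1$ fresh samples, where $M=\lceil8/w^2\rceil$, and mark vertex $\lfloor uM\rfloor+1$. Otherwise, let
\[
l_j=5n2^j,\qquad r_j=2^{l_j}w,
\]
and let $J$ be the number of $j\ge0$ with $r_j\le w_*$. Start with a chain of $n$ fresh samples, narrow with the radii $r_{J-1},\dots,r_0$, and then sharpen.

The indices come from a counter with $R$ digits in base $m-1$. It starts at zero, and digit $1$ is the most significant. Each narrowing step increments the counter and uses the index of the unique digit that increases. The counter does not overflow, since
\[
J\le\log_2\log_2(1/\bar w)\le(m-1)^R-1 .
\]
Every pivot used has precision $w'\in[2w,w_*]$ and a target within $3nw'$ of $u$. It is therefore admissible, because $6nw+3nw'\le6nw'$.

\textit{Reuse.} Payload vertices have degree two until they enter a guard or are used in sharpening. A step with index $i$ installs positions $2i,\dots,2R+1$ and adds one edge at each of the positions $2i-1$, $2i$ and $2R+1$. Thus even positions and position $2R+1$ have degree at most three. Position $2i-1$ has degree two when it is installed. Until it is replaced, it gains one edge for each increase of digit $i$, and hence at most $m-2$ edges. A pivot gains one edge when it is used, as does a payload vertex in sharpening. All degrees are therefore at most $m$.

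\subsection{Convergence analysis}

The law of a pattern is uniform on a convex polytope. Integrating a log-concave function over some of its variables preserves log-concavity \citep{prekopa}. Hence every vertex has a log-concave density, distribution function and survival function.

Suppose that the marked vertex has density $\psi$ with
\begin{equation}\label{eq:criterion}
\psi(u\pm w)\le\psi(u)/e,\qquad\psi(u)>0 .
\end{equation}
Then $\psi(t+sw)\le e^{-s}\psi(t)$ for $t\ge u+w$ and $s\ge0$, and the symmetric bound holds on the left. So \eqref{eq:criterion} implies \eqref{eq:pivot}.

Call a log-concave function $\phi$ \emph{$r$-flat} if $\phi(u)=1$ and $\phi(u\pm r)\ge1/2$. Concavity of $\log\phi$ gives
\begin{equation}\label{eq:flat}
2^{-|t-u|/r}\,\mathbf 1_{\{|t-u|\le r\}}\le\phi(t)\le2^{|t-u|/r}.
\end{equation}
Thus $\phi$ is $r'$-flat for all $r'\le r$, and a product of two $r$-flat functions is $r/2$-flat. A pattern is \emph{$r$-regular} if its core has the joint density
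\begin{equation}\label{eq:form}
Z^{-1}\,\mathbf 1_{\{t_1<\dots<t_n\}}\prod_{i=1}^n\phi_i(t_i),
\end{equation}
where the $\phi_i$ are $r$-flat and supported in $[0,1]$, and $Z\le(32r)^n/n!$. A fresh chain is $1/4$-regular.

\begin{lemma}\label{lem:narrow}
An $r$-regular pattern has the following properties.

(a) Any $j$ consecutive core vertices have a joint density of the product form \eqref{eq:form}, with $16^{-n}r$-flat factors.

(b) These vertices all lie in a given interval $I\subset[u-r/2,u+r/2]$ with probability at least $128^{-n}(|I|/r)^j$.

(c) A narrowing step with radius $r'\le32^{-n}r$ succeeds with probability at least $(r'/r)^{2n}$ and yields an $r'$-regular pattern.
\end{lemma}

\textit{Proof.} (a) If $\phi$ is $\rho$-flat, then \eqref{eq:flat} gives $\int_u^\infty\phi\ge\rho/2$ and $\int_u^{u+\rho/8}\phi\le\rho/4$. So the function $t\mapsto\int_t^\infty\phi\big/\int_u^\infty\phi$ is $\rho/8$-flat. Integrating out the highest vertex multiplies the factor of its neighbor by such a function. It therefore turns $\rho$-flat factors into $\rho/16$-flat factors. The same holds for the lowest vertex, and at most $n$ vertices are removed.

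(b) Restrict the earlier core vertices to $[u-r,u-r/2]$ and the later ones to $[u+r/2,u+r]$. The resulting ordered region has volume at least $|I|^j(r/2)^{n-j}/n!$. On it, the density is at least $2^{-n}n!/(32r)^n$.

(c) The step succeeds if the three selected chains lie in the three consecutive thirds of $[u-3r'/2,u+3r'/2]$ and the two pivots satisfy $P<u-2r'$ and $P'>u+2r'$. By (b) and \eqref{eq:pivot}, this has probability at least
\[
\tfrac14\,128^{-3n}(r'/r)^n\ge(r'/r)^{n+5}\ge(r'/r)^{2n}.
\]

By (a), the three chains have $4r'$-flat factors. Conditioning on success joins them into one chain. It also multiplies the first factor by $\Prob(P<t)/\Prob(P<u)$ and the last by $\Prob(P'>t)/\Prob(P'>u)$. Both multipliers are $2r'$-flat, so all new factors are $r'$-flat.

It remains to bound the new normalizing constant $Z'$. Let $D=\max\{|P-u|,|P'-u|\}$. Both denominators above are at least $1/2$, so \eqref{eq:flat} gives
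\[
Z'\le\frac{4}{n!}\,\E\big[(2D)^n\,2^{nD/(4r')}\big].
\]
By \eqref{eq:pivot}, $D\le4r'(1+X/(4n))$, where $X$ is the maximum of two nonnegative variables that are each stochastically dominated by a standard exponential variable. Hence
\[
Z'\le\frac{4(16r')^n}{n!}\,\E e^{X/2}\le\frac{16(16r')^n}{n!}\le\frac{(32r')^n}{n!}.\qquad\square
\]

\begin{lemma}\label{lem:sharp}
There are absolute constants $n_*$ and $C_1$ with the following property. If $2^{5n}w\le r\le2^{10n}w$, then sharpening an $r$-regular pattern succeeds with probability at least $2^{-C_1n}$ and yields a $(u,w)$-pivot.
\end{lemma}

\textit{Proof.} The step succeeds if the selected vertices lie in $[u-w,u+w]$ and each pivot lies on its own side of this interval. By Lemma~\ref{lem:narrow}(b), this has probability at least $128^{-n}(w/r)^{10^4}\ge2^{-C_1n}$.

Now rescale so that $u=0$ and $w=1$. By Lemma~\ref{lem:narrow}(a), the factors of the selected vertices are $2^n$-flat. Let $\phi_-$ and $\phi_+$ be the corresponding lower and upper bounds in \eqref{eq:flat}, and define
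\begin{align*}
A_\pm(t)&=\int_{-\infty}^t\phi_\pm(s)\Prob(P<s)\,ds,\\
B_\pm(t)&=\int_t^\infty\phi_\pm(s)\Prob(P'>s)\,ds .
\end{align*}
Integrate over the ordered vertices on each side of the marked vertex. This shows that a constant multiple of its density $\psi$ lies between $\phi_-A_-^{k_1}B_-^{k_2}$ and $\phi_+A_+^{k_1}B_+^{k_2}$.

As $n\to\infty$, we have $\phi_\pm(t)\to1$, $A_\pm(t)\to A(t):=\E(t-P)_+$, and $B_\pm(t)\to B(t):=\E(P'-t)_+$. By \eqref{eq:pivot}, the convergence is uniform over $|t|\le1$ and over all possible pivots. Moreover, $A,B\ge15$ on $[-1,1]$.

Let $\nu=1/4000$. Both $\Prob(P>-1)$ and $\Prob(P'<1)$ are at most $e^{-8.5}\le\nu$. For $t=\pm1$, it follows that $A(t)\le\alpha+t+\nu$ and $B(t)\le\beta-t+\nu$. Since $\log(1+z)\le z-z^2/4$ for $|z|<1$,
\begin{align*}
&\alpha\log\Big(1+\frac{t+\nu}{\alpha}\Big)+\beta\log\Big(1+\frac{\nu-t}{\beta}\Big)\\
&\qquad\le2\nu-\frac1{48}\le-\frac1{50}.
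\end{align*}
Multiplying by $200$ and allowing for the rounding of $k_1,k_2$, we obtain
\[
A(t)^{k_1}B(t)^{k_2}\le e^{-3}A(0)^{k_1}B(0)^{k_2},\qquad t=\pm1 .
\]
The exponents $k_1,k_2$ are bounded. Hence \eqref{eq:criterion} holds whenever $n$ exceeds an absolute constant $n_*$. $\square$

\begin{theorem}\label{thm:pivot}
Let $m\ge3$, $\bar w\le1/16$ and $u\in[1/3,2/3]$. A $(u,\bar w)$-pivot can be produced with reuse $m$ at cost at most $(1/\bar w)^{C\Em(1/\bar w)}$, where $C$ is absolute.
\end{theorem}

\textit{Proof.} Consider first an admissible pair with $w>w_*/2$. The marked vertex has density $\psi(t)\propto t^i(1-t)^{M-i}$ with $i=\lfloor uM\rfloor$. The inequality $\log(1+z)\le z-z^2/4$ gives
\[
\log\frac{\psi(u\pm w)}{\psi(u)}\le\frac{w}{u(1-u)}-\frac{Mw^2}{4}\le-1 ,
\]
so it is a pivot. Its cost and the number $n\cdot n!$ are both bounded by some $C_*$ with $\log C_*=2^{\Oh(n)}$.

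We now show, by induction over the dyadic ranges of $w$, that the recursion produces a pivot at cost at most $\Gamma(w):=C_*w^{-p}$. Here $p=C_2n$ for a large absolute constant $C_2$. Let $w\le w_*/2$.

In the narrowing step with radius $r_j$, the ratio of the new radius to the old one lies in $[2^{-2l_j},32^{-n}]$. For $j<J-1$, this ratio equals $2^{-l_j}$. For $j=J-1$, it equals $4r_{J-1}$, and the claim follows from $r_{J-1}\le w_*<r_J$. Thus Lemma~\ref{lem:narrow}(c) applies at every step. The last pattern is $r_0$-regular if $J\ge1$ and $1/4$-regular if $J=0$. Lemma~\ref{lem:sharp} applies in both cases, so the result is a $(u,w)$-pivot.

Let $S_j$ be the cost of the pattern after the step with radius $r_j$, and let $S_J\le C_*$ be the cost of the fresh chain. By \eqref{eq:cost},
\begin{align*}
S_j&\le2^{4nl_j}\big(3S_{j+1}+2\Gamma(r_j/n)+4\big)\\
&\le2^{5nl_j}\big(S_{j+1}+\Gamma(r_j/n)\big).
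\end{align*}
We have $l_0+\dots+l_j\le2l_j$ and $C_*\le\Gamma(r_j/n)\le2^{-pl_j/2}\Gamma(w)$ for $j<J$. Therefore
\[
S_0\le C_*+2\Gamma(w)\sum_{j\ge0}2^{(10n-p/2)l_j}.
\]
The cost after sharpening is at most $2^{C_1n}(S_0+2\cdot10^4\,\Gamma(2w))$, which is at most
\[
\Gamma(w)\,2^{C_1n}\Big(2\sum_{j\ge0}2^{(10n-p/2)l_j}+3\cdot10^4\,2^{-p}\Big).
\]
For large $C_2$, this is at most $\Gamma(w)$, and the induction is complete.

Finally, take $w=\min\{\bar w,w_*\}$. We have $p=\Oh(\Em(1/\bar w))$. Both $\log C_*$ and $p\log(1/w_*)$ are at most $2^{\Oh(n)}$. This is bounded by a fixed polynomial in $\log\log(1/\bar w)$, and so it is $\Oh(\log(1/\bar w))$. $\square$

\begin{lemma}\label{lem:test}
Let every $\Phi_x$ be continuous, and let $\eta\le1/16$. For $3\le m<\infty$, there is a rank test with accuracy $\eta$ and cost at most $(1/\eta)^{C\Em(1/\eta)}$. For $m=\infty$, there is one that always makes $\tilde\Oh(\eta^{-2})$ queries. For $m=2$, there is one with cost $\exp(\tilde\Oh(\eta^{-2}))$.
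\end{lemma}

\textit{Proof.} Let $3\le m<\infty$. We pad with dummy elements, as is common in selection algorithms. With probability $1/3$, a sample is a new outcome $Y$ at $x$, and its value is $(1+\Phi_x(Y))/3$. Otherwise it is a dummy, whose value the learner draws uniformly from $[0,1/3]\cup[2/3,1]$. These samples are independent and uniform, and comparing two of them takes at most one query.

Produce a $((1+u)/3,\eta^2/6)$-pivot from these samples. By \eqref{eq:pivot}, it is a true outcome with rank within $\eta$ of $u$, except with probability at most $e^{1-2/\eta}\le\eta/2$. Do the same for $(y,v)$ and compare the two pivots. If either is a dummy, answer arbitrarily.

For $m=\infty$, draw $K=\lceil C\eta^{-2}\log(1/\eta)\rceil$ outcomes at each decision and sort them. Compare the $\lceil uK\rceil$-th smallest at $x$ with the $\lceil vK\rceil$-th smallest at $y$. This is a rank test by Hoeffding's inequality.

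For $m=2$, choose a uniformly random arrangement of $K$ labels $x$ and $K$ labels $y$. Draw outcomes in this order and compare each with its predecessor. Accept if the sequence is increasing, which has probability $1/(2K)!$. An accepted arrangement has the law of the labels of $K+K$ sorted outcomes. It therefore determines an answer with the same law as for $m=\infty$. $\square$

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:smooth} and~\ref{as:margin}, choose
\begin{gather*}
\delta=\frac{\eps}{24L\sqrt{2d}},\qquad T=\Big\lceil\frac{\Delta}{L\delta^2}\Big\rceil,\\
\eta=\min\Big\{\frac{L\delta^2}{4\kappa},\frac1{16\kappa T}\Big\}.
\end{gather*}
Then Algorithm~\ref{alg} returns $\hat x$ with $\|\nabla Q(\hat x)\|\le\eps$ with probability at least $7/8$. For $m\ge3$, its expected number of queries is at most $(1/\eta)^{C\Em(1/\eta)}$, where $C$ is absolute and $1/\eta=\Oh(\kappa+\kappa dL(1+\Delta)\eps^{-2})$.
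\end{theorem}

\textit{Proof.} Consider an auxiliary run in which every sign that is not $\eta$-correct is reversed. It agrees with the true run except with probability at most $T\eta\le1/32$. In the auxiliary run, the two assumptions give
\begin{align*}
Q(x_{t+1})&\le\min_\pm Q(x_t\pm\delta z_t)+2\kappa\eta\\
&\le Q(x_t)-\delta|\langle\nabla Q(x_t),z_t\rangle|+L\delta^2 .
\end{align*}
Since $\E|\langle g,z_t\rangle|\ge\|g\|/\sqrt{2d}$ for every fixed $g$, summation yields
\[
\E\|\nabla Q(\hat x)\|\le\sqrt{2d}\Big(\frac{\Delta}{\delta T}+L\delta\Big)\le\frac{\eps}{12}.
\]
By Markov's inequality, the true run fails with probability at most $1/12+1/32<1/8$. The query bound follows from Lemma~\ref{lem:test} and $T\le1/\eta$. $\square$

Stopping the algorithm at eight times the bound on its expected number of queries proves the upper bounds in Theorem~\ref{thm:main}, including the one for $m=2$.

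\subsection{Lower bounds}

We construct two instances that can be distinguished only by a large connected group of outcomes inside a short interval. We then show that limited reuse makes such groups rare. In this subsection, constants depend only on $\tau$, and we take $x_0=0$.

\textit{Two words.} Two words are \emph{$k$-equivalent} if every word of length at most $k$ occurs equally often in both as a subsequence, not necessarily a contiguous one. \cite{dudik} prove that, for every $k\ge2$, there are two distinct $k$-equivalent binary words of length at most $\exp(C\log^2k)$.

Replace their two letters by the blocks $(1,-1)$ and $(-1,1)$. This preserves $k$-equivalence, because a subsequence of length at most $k$ meets at most $k$ blocks. We obtain words $\omega^+,\omega^-$ of length $\ell\le\exp(C\log^2k)$. Their partial sums lie in $\{-1,0,1\}$ and their total sums are zero. After naming them suitably, there is an index $j_0$ with $\sum_{i\le j_0}\omega_i^\pm=\pm1$.

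\textit{Two instances.} Choose $c_0\in(\tau,1)$ with $\log(c_0/\tau)<c_0$, and put $t_0=\tau/c_0$. Let the real variable $\xi$ have density $c_0e^s$ for $s\le0$. Spread its remaining mass uniformly over $[0,s_0]$, where $s_0=2(c_0+\log t_0)/(1-c_0)$. Then both the mean and the $\tau$-quantile of $\xi$ equal $\log t_0$. Let $q(x)=\sqrt{1+\|x\|^2}-1$. The variable $e^{q(x)+\xi}$ has the constant density $c_0e^{-q(x)}$ on $[0,1]$, and we now perturb this density.

Let $h$ be small, and suppose that $\ell\le h^{-1/2}$. Let $W$ be an interval made of $\ell$ cells of length $h$, placed so that cell $j_0$ ends at $t_0$. Then $|W|\le\sqrt h$. Fix a smooth function $0\le\gamma\le1/4$ supported in $(1/4,3/4)$, with integral $\mu\in(0,1/8]$. On the $i$-th cell $[y_i,y_i+h]$, put
\[
g_\pm(t)=\omega_i^\pm\,\gamma\big((t-y_i)/h\big),
\]
and put $g_\pm=0$ outside $W$. The primitive $\int_0^tg_\pm$ vanishes outside $W$, is bounded by $\mu h$ in absolute value, and equals $\pm\mu h$ for $|t-t_0|\le h/4$.

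Let $\vartheta(y)$ be the first coordinate of $y$ times a smooth radial cutoff with values in $[0,1]$, equal to one near zero and supported in $\|y\|\le1/4$. Set $\theta(x)=\vartheta(x/\sqrt h)$ and
\[
\rho_\pm(x)=\log\big(1\mp\mu h\,\theta(x)e^{-q(x)}/t_0\big).
\]

The next correction serves only to make the mean equal to the quantile. Fix a smooth $\chi\not\equiv0$, supported in $(t_0/4,t_0/2)$, with $\int\chi=0$ and $|\chi'|\le1/2$. The functions $1,\chi,\log$ are linearly independent on that interval. Hence there are smooth $g_1,g_2$ supported in it whose integrals against $(1,\chi,\log)$ are $(0,1,0)$ and $(0,0,1)$, respectively. Define $\theta_1,\theta_2$ by
\[
\theta_2\pm\theta_1=e^q\rho_\pm/c_0-\theta\int g_\pm(t)\log t\,dt .
\]
The last integral is $\Oh(h)$, by integration by parts. So $\theta_1,\theta_2$ vanish where $\theta$ does, and their derivatives of order $j\le2$ are $\Oh(h^{1-j/2})$. Finally, define
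\begin{gather*}
\Psi^\pm_x(t)=t+\int_0^t\big(\theta(x)g_\pm+\theta_1(x)g_1+\theta_2(x)g_2\big),\\
V=(\Psi_x^\pm)^{-1}\big(e^{q(x)+\xi}\big),\qquad f_\pm(x,\xi)=\log V\pm\chi(V).
\end{gather*}
Both costs increase with $V$, so a query compares two values of $V$. From now on, we call $V$ the \emph{value} of an outcome. Its density on $[0,1]$ is
\begin{equation}\label{eq:density}
c_0e^{-q(x)}\big(1+\theta(x)g_\pm+\theta_1(x)g_1+\theta_2(x)g_2\big).
\end{equation}
For small $h$, the bracket lies in $[3/4,5/4]$. Outside $W$, the law of $V$ is the same in both instances.

\begin{lemma}\label{lem:instances}
For small $h$, both instances satisfy Assumptions~\ref{as:smooth} and~\ref{as:margin} and have the properties listed in Theorem~\ref{thm:main}. Their quantiles $Q^\pm$ satisfy $\max_\pm\|\nabla Q^\pm(x)\|\ge c\sqrt h$ for all $x$.
\end{lemma}

\textit{Proof.} On the support of $\theta$, we have $q\le h/32$. So the point $t=t_0e^q\mp\mu h\theta$ lies within $h/4$ of $t_0$ and solves $\Psi_x^\pm(t)=t_0e^q$. Off this support, $\Psi_x^\pm$ is the identity. In both cases,
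\[
Q^\pm=q+\log t_0+\rho_\pm .
\]
By \eqref{eq:density}, the mean of $f_\pm$ is
\[
q+\log t_0+c_0e^{-q}\Big(\theta\int g_\pm(t)\log t\,dt+\theta_2\pm\theta_1\Big)=Q^\pm .
\]
Hence $\nabla^2Q^\pm=\Oh(1)$ and $Q^\pm(0)-\inf Q^\pm=\Oh(h)$. The derivative of $f_\pm$ in $\xi$ lies between two positive constants. This gives Assumption~\ref{as:margin} and the bounds on the density and the variance.

Off the support of $\theta$, we have $f_\pm=q+\xi\pm\chi(e^{q+\xi})$, whose first two derivatives in $x$ are bounded. The same formula holds when $V\notin[t_0/4,1]$. In the remaining case, $\nabla q$ and $\nabla_x\Psi$ are $\Oh(\sqrt h)$, and
\[
\nabla_x^2\Psi=\Oh(1),\quad\partial_t\nabla_x\Psi=\Oh(h^{-1/2}),\quad\partial_t^2\Psi=\Oh(h^{-1}).
\]
Differentiating $\Psi_x^\pm(V)=e^{q+\xi}$ twice then gives $\nabla_xV=\Oh(\sqrt h)$ and $\nabla_x^2V=\Oh(1)$. So $\nabla f_\pm$ and $\nabla^2f_\pm$ are bounded.

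Finally,
\[
\nabla Q^\pm(x)=\nabla q(x)\mp\frac{\mu\sqrt h}{t_0}\nabla\vartheta(x/\sqrt h)+\Oh(h^{3/2}).
\]
The second term has norm at least $c\sqrt h$ when $\|x\|\le c\sqrt h$, and the first has norm at least $c\sqrt h$ elsewhere. This proves the last claim. $\square$

Take $h=C\eps^2$, so that no point is $\eps$-stationary for both instances.

Let $\G_t$ be the graph whose vertices are the outcomes and whose edges are the first $t$ queries. It includes, as isolated vertices, any new outcomes drawn for query $t+1$. Let $\G$ be the final graph, and let $\G_t[I]$ be the subgraph induced by the outcomes with values in $I$. Let $\mathcal B$ be the event that $\G[W]$ has a component with more than $k$ vertices.

In the proofs below, we condition on the internal randomness of the algorithm. The transcript then determines the graph and the decisions. Given the transcript, the values have their independent laws, conditioned on the observed orders.

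\begin{lemma}\label{lem:indist}
If an algorithm succeeds with probability at least $3/4$ on both instances, then $\Prob(\mathcal B)\ge1/2$ under $f_+$.
\end{lemma}

\textit{Proof.} For $j\le k$ and any decisions $x_1,\dots,x_j$, consider
\begin{equation}\label{eq:iterated}
\int_{t_1<\dots<t_j,\ t_i\in W}\ \prod_{i=1}^j\big(1+\theta(x_i)g_\pm(t_i)\big)\,dt .
\end{equation}
Split this integral according to the set of occupied cells. At most $k$ cells are occupied, and each contribution depends only on the subsequence of $\omega^\pm$ on those cells. By $k$-equivalence, \eqref{eq:iterated} is the same for both signs.

Now fix a transcript and the set of its vertices with values in $W$. The probability of this event is a product. One factor involves only values outside $W$ and is the same in both instances. There is one further factor for each component of $\G[W]$. Up to the common constants $c_0e^{-q(x_i)}$, it is a sum of integrals \eqref{eq:iterated} over the total orders compatible with the transcript.

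Hence, outside $\mathcal B$, each transcript has the same probability in both instances. The total variation distance between the two outputs is therefore at most $\Prob(\mathcal B)$. Success on both instances forces this distance to be at least $1/2$. $\square$

For integers $a\ge0$, define the nested intervals $I_a=t_0+2^{-a}[-t_0,1-t_0]$. Let $B(a)$ be the expected number of vertices in components of $\G[I_a]$ with at least $k$ vertices.

\begin{lemma}\label{lem:clusters}
Let $m\ge3$, $k\ge2$, $D=m^{2k}$ and $a_0=m(2k)^{D+1}$. Every algorithm with reuse $m$ and at most $N$ queries satisfies
\[
B(a)\le2N\,2^{-k(a-a_0)/2},\qquad a\ge0 .
\]
\end{lemma}

\textit{Proof.} We begin with a resampling bound. Let $b>b'\ge0$. Condition on the first $t$ answers, on the event that a given set $S$ is a component of $\G_t[I_{b'}]$, and on all values outside $S$. The neighbors of $S$ lie outside $I_{b'}$. Thus the values on $S$ are constrained only by membership in $I_{b'}$ and by the edges inside $S$.

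If the densities were constant, the sorted values on $S$ would be uniform order statistics on $I_{b'}$, since this holds for each compatible total order. By \eqref{eq:density}, the true probabilities are larger by a factor of at most $2^{|S|}$. Conditionally, therefore,
\begin{align}
\Prob(\text{some value on $S$ is in }I_b)&\le|S|\,2^{|S|}\,2^{-(b-b')},\label{eq:one}\\
\Prob(\text{all values on $S$ are in }I_b)&\le2^{|S|}\,2^{-|S|(b-b')}.\label{eq:all}
\end{align}

We prove the lemma by induction on $a$. It is trivial for $a\le a_0$, since there are at most $2N$ outcomes. Let $a>a_0$ and $\lambda_i=m(2k)^i$. Suppose that the vertex $v$ is counted by $B(a)$. Fewer than $D$ vertices lie within distance $2k-2$ of $v$ in $\G$. So there is $i\in\{1,\dots,D\}$ such that, with
\[
b=a-\lambda_i,\qquad b'=a-\lambda_{i+1},
\]
none of these vertices has its value in $I_{b'}\setminus I_b$.

Fix $i$. We bound the expected number of vertices $v$ for which this index works. Let $t$ be the first time at which the component of $v$ in $\G_t[I_b]$ has at least $k$ vertices. Query $t$ joins two components $S\ni v$ and $S'$ of $\G_{t-1}[I_b]$, through endpoints $y\in S$ and $y'\in S'$. Here $|S|<k$.

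\emph{Case 1: $|S'|\ge k$.} By the choice of $i$, the set $S$ is also a component of $\G_{t-1}[I_{b'}]$. Thus three things hold just before query $t$:
\begin{enumerate}
\item the component of $y$ in $\G_{t-1}[I_{b'}]$ has fewer than $k$ vertices;
\item $y'$ is in a component of $\G_{t-1}[I_b]$ with at least $k$ vertices;
\item the value of $y$ is in $I_b$.
\end{enumerate}
Fix $t$ and an ordering $(y,y')$ of the endpoints. Condition as above on the component in (1). Then (2) is determined: it fails if $y'$ is in that component, and otherwise it depends only on the values outside it. By \eqref{eq:one}, the probability of all three events is at most $k2^k2^{-(b-b')}$ times the probability of (2).

Each vertex is an endpoint at most $m$ times. So the probabilities of (2), summed over $t$ and both orderings, total at most $mB(b)$. Each occurrence accounts for fewer than $k$ vertices $v$. This case contributes at most $mk^22^k2^{-(b-b')}B(b)$.

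\emph{Case 2: $|S'|<k$.} Now $S\cup S'$ has between $k$ and $2k-2$ vertices. By the choice of $i$, it is the component of $\G_t[I_{b'}]$ containing edge $t$, and all its values lie in $I_b$. By \eqref{eq:all}, this has probability at most $4^k2^{-k(b-b')}$ times the probability that edge $t$ lies in a component of $\G[I_{b'}]$ with at least $k$ vertices.

The latter probabilities sum to at most $mB(b')/2$. Each occurrence accounts for fewer than $2k$ vertices $v$. This case contributes at most $mk4^k2^{-k(b-b')}B(b')$.

Now sum over $i$, and use $b-b'=(2k-1)\lambda_i$ and the induction hypothesis. The ratio of $B(a)$ to the claimed bound is at most
\[
mk^24^k\sum_{i\ge1}\Big(2^{-(3k/2-1)\lambda_i}+2^{-k(k-1)\lambda_i}\Big).
\]
Each of the two terms in the sum is at most $4^{-\lambda_i}$. The ratio is therefore at most $4mk^24^{k-2km}\le1$. $\square$

\textit{Proof of the lower bounds in Theorem~\ref{thm:main}.} Consider a successful algorithm with at most $N$ queries. By Lemma~\ref{lem:indist}, $\Prob(\mathcal B)\ge1/2$ for every $k\ge2$ with $\ell\le h^{-1/2}$.

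\emph{Reuse $m\ge3$.} Let $a$ be the largest integer with $[t_0-\sqrt h,t_0+\sqrt h]\subset I_a$. Then $W\subset I_a$ and $a=\log_2(1/\eps)+\Oh(1)$. Put
\[
k=\Big\lfloor\frac{\log\log a}{4\log m}\Big\rfloor .
\]
Suppose first that $k\ge2$. Then $m^{2k}\le\sqrt{\log a}$. For small $\eps$, uniformly in $m$, it follows that $a_0\le a/2$ and $\ell\le h^{-1/2}$. Lemma~\ref{lem:clusters} gives
\[
1/2\le B(a)\le2N\,2^{-ka/4}.
\]
This is the claimed bound, because $k\ge c\,\Em(1/\eps)$.

If $k<2$, then $\Em(1/\eps)=\Oh(1)$, and we use the instances built from $2$-equivalent words. Some outcome must fall in $W$ for $\mathcal B$ to occur. Hence $1/2\le3N\sqrt h$, and $N\ge c/\eps$.

\emph{Reuse $m=1$.} Every component has at most two vertices. For $k=2$, the event $\mathcal B$ is impossible, so no algorithm succeeds.

\emph{Reuse $m=2$.} Take $k=\lfloor\exp(c\sqrt{\log(1/\eps)})\rfloor$, with $c$ small enough that $\ell\le h^{-1/2}$. Let $j=\lfloor k/2\rfloor$. If $\mathcal B$ occurs, then just before some query one of its endpoints is the end of a path whose first $j$ vertices all have values in $W$.

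Condition on the transcript before this query and on all values except those of the first $j-1$ vertices. Let $z\in W$ be the value of the $j$-th vertex. Dilating the $j-1$ free values about $z$ by the factor $4$ preserves all observed orders and maps $W$ into $[0,1]$. By \eqref{eq:density}, these values all lie in $W$ with conditional probability at most $(2/4)^{j-1}$. Thus $1/2\le2N\,2^{-(j-1)}$, which proves the bound. $\square$

The same instances limit the power of ranking feedback, as used by \cite{tang}, when the evaluations are noisy.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, suppose that each query instead ranks at most $c/\eps$ fresh outcomes, which are then discarded. Then at least $\exp\exp(c\sqrt{\log(1/\eps)})$ queries are necessary.
\end{corollary}

\textit{Proof.} Regard a ranking as all pairwise comparisons within a batch, and take $k$ as in the case $m=2$. A batch has more than $k$ values in $W$ with probability at most $(2|W|c/\eps)^k\le2^{-k}$, for small $c$. Now apply Lemma~\ref{lem:indist}. $\square$

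\section{Emulation result}\label{sec:emulation}

A pivot can serve as an approximate duplicate of an outcome. This lets us transfer any method that stores and ranks outcomes to limited reuse, whatever its objective. No smoothness is needed.

\begin{theorem}\label{thm:emulation}
Suppose that every $f(x,\xi)$ has a density bounded by $\Lambda$ and variance at most $\sigma_f^2$. Let $m\ge3$. Consider any algorithm with unrestricted reuse and at most $N$ queries, and put $s=16N(1+\Lambda\sigma_f)$. There is an algorithm with reuse $m$ and at most $s^{C\Em(s)}$ queries whose output is within total variation distance $1/10$ of the original output.

For fixed and sufficiently large $\Lambda,\sigma_f$, and all large $N$, there are algorithms for which every such emulation needs $N^{c\,\Em(N)}$ queries.
\end{theorem}

\textit{Proof.} Let $\eta=s^{-6}$. When the original algorithm draws an outcome at $x$, the emulator draws a uniform rank $u$ and stores $(x,u)$. It answers each query by a new rank test on the stored pairs. We compare this with the ideal run, in which $(x,u)$ has the value $Q_u(x)$. The ideal run has the law of the original algorithm.

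All ranks in the ideal run lie in $[2\eta,1-2\eta]$, except with probability at most $8N\eta$. The emulator stops if it meets any other rank. Call $(x,u)$ and $(y,v)$ \emph{close} if the intervals $[Q_{u-\eta}(x),Q_{u+\eta}(x)]$ and $[Q_{v-\eta}(y),Q_{v+\eta}(y)]$ intersect. If they are not close, then the ideal answer is the only $\eta$-correct sign.

Let $(y,v)$ be the later of the two pairs. Given $x,u,y$, the rank $v$ is uniform. So the pairs are close with probability at most
\[
2\eta+\Lambda\big(Q_{u+\eta}(x)-Q_{u-\eta}(x)\big).
\]
The integral of the last difference over $u\in[2\eta,1-2\eta]$ is at most $2\eta(Q_{1-\eta}(x)-Q_\eta(x))$. By Chebyshev's inequality, this is at most $4\sigma_f\sqrt\eta$. Including the failures of the rank tests, the two runs differ with probability at most
\[
9N\eta+2N^2\big(2\eta+4\Lambda\sigma_f\sqrt\eta\big)\le1/20 .
\]
Stopping at twenty times the expected cost given by Lemma~\ref{lem:test} proves the first claim.

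For the second claim, take $\tau=1/2$ and $\eps=N^{-1/7}$. With unrestricted reuse, Algorithm~\ref{alg} makes $\tilde\Oh(\eps^{-6})\le N$ queries and succeeds on $f_\pm$ with probability at least $7/8$. Any emulation of it succeeds with probability at least $7/8-1/10>3/4$. The lower bound in Theorem~\ref{thm:main} therefore applies. $\square$

\section{Conclusions}\label{sec:conclusion}

For smooth quantile objectives with continuous laws and a margin condition, the error floor of noisy pairwise comparisons comes from discarding each outcome after one use. Three uses remove it at almost polynomial cost, and for every $m\ge3$ the optimal exponent has order $1+\log\log\log(1/\eps)/\log m$. Under bounded densities and variances, the same formula governs the emulation of unrestricted reuse.

The absolute constants in the construction are very large, so it establishes the query complexity and does not yet give a practical method. The model also assumes that two realized outcomes are compared without further error. Natural next steps are to reduce the constants, to allow errors of recall, and to treat outcomes that are correlated through the dynamics of a plant.

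\end{document}
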